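\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rad}{\mathrm{Rad}}

\title{Decoy-MWEM: Private Data Release in Near-Optimal Time}
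\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fast-MWEM algorithm of Haris, Choi and Laksanawisit privately releases $m$ linear queries over a domain of size $N$ in $O(N\sqrt m)$ time per iteration, assuming an exact inner product index on the queries. We give an algorithm that needs no index and reaches error $\alpha$ on $n$ records in \emph{total} expected time
\[
\tO\left(\frac{m}{\alpha^2}+\Big(1+\frac{N}{\eps n}\Big)\frac1{\alpha^4}\right).
\]
The cost of the domain thus falls in proportion to the amount of data, with no assumption on the data or the queries. The algorithm works under both pure and approximate differential privacy, at the best known sample complexity of each. We also prove that this time is optimal up to a factor $O(\log N)$ for large workloads and $\eps n\ll N$. The lower bounds are unconditional and count the query evaluations made by an arbitrary private algorithm. When $\eps n\ll\sqrt m/\alpha$ they extend, up to a logarithm, to algorithms that release only numerical answers.
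\end{abstract}

\section{Introduction}
Differential Privacy (DP) allows a curator to publish statistics while limiting what can be learned about any one record \citep{DMNS06}. One of its basic tasks is to publish a synthetic dataset that agrees with the real one on a large workload of linear queries.

The usual tool for this task is the multiplicative weights method \citep{HR10}. The \textbf{Multiplicative Weights Exponential Mechanism (MWEM)} \citep{HLM12} keeps a weight for every element of the data domain and repeatedly corrects the weights on a privately selected query. With $m$ queries and a domain of size $N$, each iteration reads the entire $m\times N$ query matrix.

Haris, Choi and Laksanawisit \citep{HCL26} lower this cost to $O(N\sqrt m)$ per iteration. Their main theorem assumes an index that returns the exact top $k$ inner products in $O(k)$ time, with failure probability $1/m$. From $O(\eps^{-1}\alpha^{-2}\log\frac1\delta\log\frac m\beta\sqrt{\log N})$ records it gives error $\alpha$ with probability $1-\beta-\frac1m$, under $(\eps,\delta+\frac1m)$-DP. Three costs remain. The index is an assumption, and building one means reading the whole matrix. Every iteration still visits the whole domain. Finally, the privacy guarantee loses an additive $1/m$.

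In this paper we remove all three costs, and we show that the resulting running time is close to the best possible.

\subsection{Our Results and Techniques}
Write $\kappa=N/(\eps n)$, where $n$ is the number of records. The notation $\tO$ hides powers of $\log(mN/\beta)$.

\paragraph{Private Linear Query Release.}
Our algorithm, \textbf{Decoy-MWEM}, is $(\eps,\delta)$-DP for any chosen $\delta\ge0$. Given
\[
n\ \gtrsim\ \frac{\log(m/\beta)\sqrt{\log N\cdot\min\{\log(1/\delta),\log N\}}}{\eps\alpha^2}
\]
records, it outputs synthetic data of error $\alpha$ with probability $1-\beta$. Its total expected time, including all preprocessing, is
\begin{equation}\label{eq:time}
O\left(\Big(\frac m{\alpha^2}+\frac{1+\kappa}{\alpha^4}\Big)\log\frac{2m}\beta\,\log N\right)
\end{equation}
(Theorem~\ref{thm:main}). If the index assumed by Fast-MWEM is supplied for free, an iteration takes expected time $\tO(\min\{N\sqrt m,\,(\sqrt m+\kappa)/\alpha^2\})$, so the improvement holds in that model too (Corollary~\ref{cor:index}).

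Table~\ref{tab:comparison} compares the running times. For a concrete case, let $\alpha$ and $\eps$ be constants and let $m=n=\sqrt N$. Fast-MWEM takes about $N^{5/4}$ steps after indexing $N^{3/2}$ entries. The fastest earlier method we know takes about $N$ steps. Decoy-MWEM takes $\tO(\sqrt N)$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Privacy & Total time\\
\midrule
MWEM \citep{HLM12} & $(\eps,\delta)$ & $mN/\alpha^2$\\
Input smoothing \citep{Zou26} & $(\eps,0)$ & $mN/\alpha^2$\\
Fast-MWEM \citep{HCL26} & $(\eps,\delta+1/m)$ & $N\sqrt m/\alpha^2$, plus building the assumed index\\
Sampled games \citep{HRU13,GGP24} & $(\eps,\delta)$ & $(m+N)/\alpha^2$\\
\midrule
Theorem~\ref{thm:main} & $(\eps,0)$ or $(\eps,\delta)$ & $m/\alpha^2+(1+\kappa)/\alpha^4$\\
Lower bound, Theorem~\ref{thm:lower} & $(\eps,c/n)$ & $m/\alpha^2+\kappa/\alpha^4$\\
\bottomrule
\end{tabular}
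\caption{Running times up to logarithmic factors. Earlier algorithms are charged for $\tO(\alpha^{-2})$ iterations, and not for reading the data.}
\label{tab:comparison}
\end{table}

\paragraph{Matching Lower Bounds.}
Suppose that $\eps n\ll N$, $\delta\ll1/n$ and $m\gg\alpha^{-2}\log N$. We show that every private synthetic data algorithm must read
\[
\Omega\left(\frac m{\alpha^2}\log\frac1\beta+\frac{\kappa}{\alpha^4}\log\frac{\alpha^2m}{\log N}\right)
\]
entries of the query matrix, even if all other computation is free (Theorem~\ref{thm:lower}). For $\beta=1/m$ and $m\ge(\alpha^{-2}\ln N)^2$, this is within $O(\log N)$ of \eqref{eq:time}. When $\eps n\ll\sqrt m/\alpha$, releasing just the $m$ answers already requires $\Omega(m/\alpha^2+\kappa/\alpha^4)$ entries.

\paragraph{Our Techniques.}
\begin{itemize}
\item \textbf{Hiding a sample among decoys.} A sample of $\tO(\alpha^{-2})$ records supports an accurate synthetic dataset. After it is mixed with $O(\kappa)$ times as many random domain elements, the sample can be published under pure DP. The published set then replaces the domain.
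\item \textbf{Sampled iterations.} We update the query scores from a few sampled domain elements per iteration. A single supermartingale controls both the sampling error and the error of private selection, so sampling does not increase the number of records needed.
\item \textbf{Planted columns.} For the lower bounds, we draw the records from a small hidden set of slightly biased columns. Privacy forces the algorithm to use hidden columns outside the dataset. Accuracy forces it to use about $\alpha^{-2}$ of them, and finding each one takes about $\kappa/\alpha^2$ evaluations.
\end{itemize}

\subsection{Related Work}
Solving a game by reading one sampled row and column per iteration is due to Grigoriadis and Khachiyan \citep{GK95}. Hsu, Roth and Ullman \citep{HRU13} used sampled play for private query release, in time $\tO(n(m+N))$. Gonz\'alez, Guzm\'an and Paquette \citep{GGP24} developed it for private saddle-point problems, including synthetic data. Our iterations are a batched version of this method. At the smallest admissible $n$, our time agrees with its entry in Table~\ref{tab:comparison} up to logarithms, and what is new there is pure privacy and the proof of optimality. For larger $n$ our domain term is smaller by a factor of about $\eps n\alpha^2$.

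Hardt and Rothblum \citep{HR10} obtained time sublinear in $N$ by subsampling the domain, with accuracy only for smooth or pseudo-smooth datasets. Publishing sampled records together with random fake ones goes back to Rastogi, Hong and Suciu \citep{RHS07}. We use that idea to reduce the domain for arbitrary datasets.

The sample sizes above are not new. The approximate-DP rate is that of private multiplicative weights, shown to be tight by Lyu and Talwar \citep{LT25}. The pure-DP rate was first attained by Fitzsimons \citep{Fit26}, and then in polynomial time by Zou \citep{Zou26}. We borrow Zou's idea of combining sparse input noise with a curvature bound on the transcript probabilities, and prove the discrete version that we need.

Cryptographic assumptions rule out general release algorithms with running time polynomial in $\log N$ \citep{DNRRV09,UV11,Ull13}. Those results also cover queries given as circuits, whereas ours treat the queries as black boxes. In exchange, ours are unconditional and determine the dependence on $m$, $N$, $n$, $\eps$ and $\alpha$ up to logarithms. Our proofs draw on change of measure as used for bandits \citep{MT04}, on Maurey's sampling argument, and on the fingerprinting method \citep{BUV14,DSSUV15}.

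\section{Preliminaries}
Two datasets of the same size are \emph{neighbors} if they differ in one record.
\begin{definition}
An algorithm $\cA$ is $(\eps,\delta)$-\textbf{differentially private} if $\Pr[\cA(X)\in E]\le e^\eps\Pr[\cA(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. The case $\delta=0$ is called \textbf{pure} DP.
\end{definition}

We use post-processing, basic adaptive composition and the following facts. See \citep{DR14} for the first three and \citep{BBG18} for the fourth.
\begin{lemma}\label{lem:dp}
\leavevmode
\begin{enumerate}
\item[(a)] (Exponential mechanism.) If each score $u_i$ changes by at most $\Delta$ between neighbors, then drawing $i$ with probability proportional to $e^{u_i}$ is $(2\Delta,0)$-DP.
\item[(b)] (Advanced composition.) For $\eps_0\le1$ and $\delta\in(0,1)$, an adaptive sequence of $T$ algorithms, each $(\eps_0,0)$-DP, is $(\eps_0\sqrt{2T\ln(1/\delta)}+2T\eps_0^2,\ \delta)$-DP.
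\item[(c)] (Group privacy.) On datasets that differ in at most $r$ records, an $(\eps,\delta)$-DP algorithm satisfies the privacy inequality with parameters $(r\eps,\,re^{r\eps}\delta)$.
\item[(d)] (Subsampling.) Running a $(1,\delta)$-DP algorithm on $n_0$ out of $n$ records, drawn uniformly without replacement, is $((e-1)n_0/n,\ \delta n_0/n)$-DP.
\end{enumerate}
\end{lemma}

Let $\Delta(C)$ be the set of distributions on a finite set $C$. We need the regret bound of multiplicative weights \citep[Theorem 2.2]{CL06}.
\begin{lemma}\label{lem:regret}
Let each of $q^{(1)},\dots,q^{(T)}\in\R^C$ have its entries in an interval of length one. Define $p_t\in\Delta(C)$ by $p_t(x)\propto\exp(\eta'\sum_{j<t}q^{(j)}(x))$. Then for every $p\in\Delta(C)$,
\[
\sum_{t=1}^T\ip{q^{(t)}}{p-p_t}\le\frac{\ln|C|}{\eta'}+\frac{\eta'T}8 .
\]
\end{lemma}

Finally, let $\Rad(u)$ be the distribution on $\{-1,1\}$ with mean $u$. Bounding relative entropy by the $\chi^2$-divergence gives
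\begin{equation}\label{eq:kl}
\KL(\Rad(u)\,\|\,\Rad(v))\le\frac{(u-v)^2}{1-v^2}\le2(u-v)^2\qquad\text{for }|v|\le\tfrac12 .
\end{equation}

\section{Method \& Framework}
We describe the algorithm, analyze its parts one at a time, and then combine them.

\subsection{Setting}
The domain is $\cX=[N]$ with $N\ge2$. The dataset $X\in\cX^n$ has normalized histogram $h\in\Delta(\cX)$. The queries $q_1,\dots,q_m$ are the rows of a public matrix $Q\in[0,1]^{m\times N}$. We write $\|v\|_Q=\|Qv\|_\infty$, and we let $Q^\pm$ be the list of the $2m$ vectors $\pm q_i$. The goal is to output $\hat p\in\Delta(\cX)$ with $\|\hat p-h\|_Q\le\alpha$. Our algorithm represents $\hat p$ by a short list of synthetic records.

Reading one entry $q_i(x)$ is called a \emph{probe}. A probe, an access to a record, a uniform random number and an operation on real numbers (including $\exp$, $\ln$ and rounding) each take unit time. As in \citep{HCL26}, privacy refers to the output of the algorithm.

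\subsection{The Decoy-MWEM algorithm}
Fix $\alpha,\eps\in(0,1]$, $\beta\in(0,1)$ and $\delta\in[0,1)$. Put
\[
L=\ln\frac{8m}\beta,\qquad \ell=\ln(10N),\qquad d=\min\Big\{\ell,\ \ln\frac e\delta\Big\},\qquad\kappa=\frac N{\eps n},
\]
where $d=\ell$ if $\delta=0$. Algorithm~\ref{alg:main} uses the parameters
\begin{gather*}
k=\frac{64L}{\alpha^2},\qquad T=\Big\lceil\frac{32\ell}{\alpha^2}\Big\rceil,\qquad \eta=\frac{8L}{\alpha T},\qquad \eta'=\sqrt{\frac{8\ell}T},\qquad B=\Big\lceil\frac\eta\alpha\Big\rceil,\\
H=\eta^2T^3,\qquad n_0=\big\lceil5\sqrt{dH}\,\big\rceil,\qquad b=2\sqrt{\ell/H}.
\end{gather*}
Since $\sqrt H=8L\sqrt T/\alpha\ge45L\sqrt\ell/\alpha^2$, they satisfy
\begin{equation}\label{eq:params}
k\le n_0=O\Big(\frac{L\sqrt{\ell d}}{\alpha^2}\Big),\qquad \frac1{n_0}\le b\le\frac{\alpha^2}{22L},\qquad BT\le T+\frac{8L}{\alpha^2}.
\end{equation}
Throughout this section we assume that $n\ge4n_0/\eps$.

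\begin{algorithm}[h]
\caption{Decoy-MWEM}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Output} \textsc{Game}$(\textsc{Decoys}(X),\textsc{Target}(X))$, with independent randomness in the three calls.
\Procedure{Decoys}{$X$}
\State Draw $\mathrm{Poisson}(k)$ records of $X$, uniformly with replacement.
\State Draw $\mathrm{Poisson}(4\kappa k)$ elements of $\cX$, uniformly with replacement.
\State \Return the set $C$ of distinct elements drawn (or $C=\{1\}$ if there are none).
\EndProcedure
\Procedure{Target}{$X$}
\State Let $g$ be the normalized histogram of $n_0$ records drawn without replacement.
\State Draw $z\in\mathbb Z^N$ with independent coordinates, $\Pr[z_x=j]\propto e^{-\ell|j|}$.
\State \Return $f=g+bz$, stored as a sparse vector.
\EndProcedure
\Procedure{Game}{$C,f$}
\For{$t=1$ to $T$}
\State Define $p_t\in\Delta(C)$ by $p_t(x)\propto\exp\big(\eta'\sum_{j<t}q^{(j)}(x)\big)$.
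\State Draw $B$ independent points from $p_t$, and let $\hat p_t$ be their normalized histogram.
\State Draw $q^{(t)}\in Q^\pm$ with probability proportional to $w_t(q)=\exp\big(\eta\sum_{j\le t}\ip q{f-\hat p_j}\big)$.
\EndFor
\State \Return the $BT$ points drawn. Their histogram is $\hat p=\frac1T\sum_t\hat p_t$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Shrinking the domain}
The decoys act as $4/\eps$ extra copies of every domain element. Against this background, one more real copy barely changes the chance that the element is published.

\begin{lemma}\label{lem:decoy}
\textsc{Decoys} is $(\eps/2,0)$-DP. With probability at least $1-2me^{-L}$, some $\tilde h\in\Delta(C)$ satisfies $\|\tilde h-h\|_Q\le\alpha/8$.
\end{lemma}
\begin{proof}
By Poisson splitting, different elements are drawn independently. An element that occurs $j$ times in $X$ is drawn at least once with probability
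\[
\varphi(j)=1-\exp\Big(-\frac kn\Big(j+\frac4\eps\Big)\Big).
\]
The function $(1-e^{-u})/u$ is decreasing, and $k/n\le n_0/n\le\eps/4$. Therefore
\[
1\le\frac{\varphi(j+1)}{\varphi(j)}\le\frac{j+1+4/\eps}{j+4/\eps}\le e^{\eps/4},
\qquad
1\le\frac{1-\varphi(j)}{1-\varphi(j+1)}=e^{k/n}\le e^{\eps/4}.
\]
Replacing a record changes two counts by one each. The probability of any set of drawn elements thus changes by a factor of at most $e^{\eps/2}$.

Let $K\sim\mathrm{Poisson}(k)$ be the number of real records drawn, and let $\tilde h$ be their histogram. Given $K$, Hoeffding's inequality bounds the failure probability by $2me^{-K\alpha^2/32}$. This is also true, trivially, when $K=0$. The expectation of this bound is
\[
2m\exp\big(-k(1-e^{-\alpha^2/32})\big)\le2me^{-k\alpha^2/64}=2me^{-L}.\qedhere
\]
\end{proof}

\subsection{The sampled game}
We first show that \textsc{Game} fits its target nearly as well as any distribution on $C$. The target need not itself be a distribution.

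\begin{lemma}\label{lem:game}
Fix a nonempty $C\subseteq\cX$ and $f\in\R^N$. With probability at least $1-2me^{-L}$,
\[
\|f-\hat p\|_Q\le\min_{p\in\Delta(C)}\|f-p\|_Q+\frac{3\alpha}8 .
\]
\end{lemma}
\begin{proof}
Let $W_t=\sum_{q\in Q^\pm}w_t(q)$, so that $W_0=2m$, and define
\[
\Gamma_t=W_t\exp\Big(-\eta\sum_{j\le t}\ip{q^{(j)}}{f-p_j}-\frac{t\eta^2}{8B}\Big).
\]
Condition on the first $t-1$ iterations and on $\hat p_t$. Averaging over $q^{(t)}$ gives
\[
\E\Big[W_t\,e^{-\eta\ip{q^{(t)}}{f-p_t}}\Big]=\sum_qw_t(q)\,e^{-\eta\ip q{f-p_t}}=\sum_qw_{t-1}(q)\,e^{\eta\ip q{p_t-\hat p_t}}.
\]
Now average over $\hat p_t$. Each $q$ takes values in an interval of length one, so Hoeffding's lemma bounds the result by $W_{t-1}e^{\eta^2/(8B)}$. Hence $\Gamma_t$ is a supermartingale, and $\Gamma_T\le e^L$ with probability at least $1-2me^{-L}$.

The largest term of $W_T$ is $\exp(\eta T\|f-\hat p\|_Q)$. So $\Gamma_T\le e^L$ implies
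\[
\|f-\hat p\|_Q\le\frac1T\sum_{t=1}^T\ip{q^{(t)}}{f-p_t}+\frac\eta{8B}+\frac L{\eta T}.
\]
The last two terms are at most $\alpha/8$ each. By Lemma~\ref{lem:regret}, for every $p\in\Delta(C)$ the first term is at most $\|f-p\|_Q+\sqrt{\ell/(2T)}\le\|f-p\|_Q+\alpha/8$.
\end{proof}

Next we prove privacy with respect to the subsample. The noise $z$ is needed only in the second case of the proof, which adapts the argument of Zou \citep{Zou26}.

\begin{lemma}\label{lem:privacy}
For every fixed $C$, the output of \textsc{Game}$(C,g+bz)$ is $(1,\delta)$-DP as a function of the $n_0$ records that define $g$.
\end{lemma}
\begin{proof}
A neighboring subsample has histogram $g+v/n_0$, where $v=e_x-e_{x'}$ for some $x,x'\in\cX$. Note that $|\ip qv|\le1$ for all $q\in Q^\pm$. The \emph{transcript} lists all points and queries drawn by \textsc{Game}. Given the earlier part of the transcript, the draws from $p_t$ do not depend on the target.

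\emph{Case $d<\ell$.} Here $d=\ln(e/\delta)\ge1$. Fix $z$. Each score $\ln w_t(q)$ changes by at most $\eta T/n_0$, so each selection is $(\eps_0,0)$-DP with $\eps_0=2\eta T/n_0$. We have $T\eps_0^2=4H/n_0^2\le4/(25d)$. Lemma~\ref{lem:dp}(b) then gives privacy parameter at most $\sqrt{8/25}+8/25<1$.

\emph{Case $d=\ell$.} Fix a transcript, and let $\Pi(f)>0$ be its probability under target $f$. As a function of $u$, $\ln\Pi(f+uv)$ is an affine function minus the sum of the $T$ terms $\ln W_t$. The second derivative of the $t$-th term is $(\eta t)^2$ times a variance of $\ip qv$, so it is at most $(\eta T)^2$. Hence $u\mapsto e^{Hu^2/2}\,\Pi(f+uv)$ is log-convex for every $f$. Set
\[
M(u)=\E_z\,\Pi(g+uv+bz).
\]
By H\"older's inequality, mixtures of log-convex functions are log-convex, so $e^{Hu^2/2}M(u)$ is log-convex too. Shifting $z$ by $v$ changes its probability by a factor of at most $e^{2\ell}$, so $M(b)\le e^{2\ell}M(0)$. Interpolating between $0$ and $b$, we get for $0\le u\le b$ that
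\[
\ln\frac{M(u)}{M(0)}\le\frac ub\Big(2\ell+\frac{Hb^2}2\Big)=2u\sqrt{\ell H}.
\]
By \eqref{eq:params} we may take $u=1/n_0$, which makes the right side at most $2/5$. The transcript and the ordered pair of neighbors were arbitrary, so the transcript is $(1,0)$-DP.
\end{proof}

\subsection{Decoy-MWEM without an index}
\begin{theorem}\label{thm:main}
Let $\alpha,\eps\in(0,1]$, $\beta\in(0,1)$ and $\delta\in[0,1)$, and suppose that $n\ge4n_0/\eps$, where
\[
n_0=O\left(\alpha^{-2}\log\frac{2m}\beta\,\sqrt{\log N\cdot\min\Big\{\log\frac e\delta,\ \log N\Big\}}\right)
\]
is defined above. Then Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP. For every $Q$ and $X$, it outputs $O(\alpha^{-2}\log(mN/\beta))$ synthetic records whose histogram satisfies $\|Q(\hat p-h)\|_\infty\le\alpha$ with probability at least $1-\beta$. Its total expected running time is
\[
O\left(\Big(\frac m{\alpha^2}+\frac1{\alpha^4}+\frac N{\eps n\alpha^4}\Big)\log\frac{2m}\beta\,\log N\right).
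\]
\end{theorem}
\begin{proof}
We start with privacy. The set $C$ is $(\eps/2,0)$-DP by Lemma~\ref{lem:decoy}. For each fixed $C$, the rest of the algorithm is $(\eps/2,\delta)$-DP by Lemmas~\ref{lem:privacy} and~\ref{lem:dp}(d), because $(e-1)n_0/n\le\eps/2$. Composition gives $(\eps,\delta)$-DP.

For the running time, \textsc{Decoys} makes $k(1+4\kappa)$ draws in expectation, and a search tree removes duplicates in $O(\ell)$ time per draw. The subsample takes $O(n_0)$ expected time. Each $z_x$ is nonzero with probability at most $2e^{-\ell}=1/(5N)$. We can therefore generate $z$ in $O(1)$ expected time by drawing the geometric gaps between its nonzero coordinates. The values $\ip qf$ are computed once, in $O(mn_0)$ expected time.

We store the exponents of $p_t$ and $w_t$ as running sums. An iteration then reads $B$ columns of $Q$ and $|C|$ entries of one row. Using the alias method \citep{Vos91} to sample from $p_t$, it takes $O(mB+|C|)$ time. The total expected time is
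\[
O\big(mn_0+mBT+Tk(1+\kappa)\big),
\]
which is within the stated bound by \eqref{eq:params}.

It remains to prove accuracy. Hoeffding's inequality holds for sampling without replacement, and $n_0\ge k$. So $\|g-h\|_Q\le\alpha/8$ except with probability $2me^{-L}$. Also,
\[
\E\, e^{|z_x|}\le1+2\sum_{j\ge1}\Big(\frac e{10N}\Big)^j\le1+\frac1N,
\]
so $\E\,e^{\|z\|_1}\le e$. Thus $\|z\|_1\le2L$ except with probability $e^{1-2L}\le e^{-L}$, and in that case $\|bz\|_Q\le2bL\le\alpha/8$. These two events give $\|f-h\|_Q\le\alpha/4$. If the events of Lemmas~\ref{lem:decoy} and~\ref{lem:game} also hold, then
\[
\|h-\hat p\|_Q\le2\|f-h\|_Q+\|h-\tilde h\|_Q+\frac{3\alpha}8\le\alpha .
\]
The total failure probability is at most $7me^{-L}\le\beta$.
\end{proof}

\subsection{Decoy-MWEM with an index}
For a direct comparison with \citep{HCL26}, we now suppose that their index has already been built.

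\begin{corollary}\label{cor:index}
Suppose that an index on $Q^\pm$ returns, in $O(\sqrt m)$ time, the $\lceil\sqrt m\rceil$ vectors having the largest inner products with a given vector. Then Algorithm~\ref{alg:main} can be run with expected setup time $\tO((1+\kappa)/\alpha^2)$ and expected time
\[
\tO\big(\min\{N\sqrt m,\ (\sqrt m+\kappa)/\alpha^2\}\big)
\]
per iteration. Its privacy and accuracy are unchanged.
\end{corollary}
\begin{proof}
The scores in iteration $t$ are $\eta\ip q{v_t}$, where $v_t=tf-\sum_{j\le t}\hat p_j$. This vector has $\tO(\min\{N,\alpha^{-2}\})$ nonzero entries in expectation, and that is the cost of evaluating one score. Given the $\lceil\sqrt m\rceil$ largest scores, lazy Gumbel sampling \citep{MLE17} draws exactly from the distribution proportional to $w_t$, evaluating $O(\sqrt m)$ scores in expectation. We therefore need neither the values $\ip qf$ nor the stored weights $w_t$. The rest of an iteration takes $O(B+|C|)$ time, where $B=O(L)$ and $\E|C|\le\min\{N,1+k(1+4\kappa)\}$.
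\end{proof}

\section{Lower Bounds on the Running Time}
We now consider arbitrary algorithms, and charge them only for probes. A \emph{synthetic data algorithm} outputs any $\hat p\in\Delta(\cX)$, possibly of full support, and its answers are $Q\hat p$. An \emph{answer algorithm} outputs $m$ numbers. Either kind is \emph{$(\alpha,\beta)$-accurate} if, for every dataset, all its answers are within $\alpha$ of $Qh$ with probability at least $1-\beta$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\eps\le1$, $\alpha\le c$, $\beta\le1/100$, $\delta\le c/n$, and
\[
\alpha^{-2}\ln(8m/\beta)\le\eps n\le cN .
\]
Suppose that an algorithm is $(\eps,\delta)$-DP and $(\alpha,\beta)$-accurate for every $Q\in\{0,1\}^{m\times N}$, and that it makes at most $P$ probes in expectation on every input.
\begin{enumerate}
\item[(i)] For both kinds of algorithm, $P=\Omega\big(\frac m{\alpha^2}\ln\frac1\beta\big)$.
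\item[(ii)] For a synthetic data algorithm with $m\ge\frac{\ln N}{c\alpha^2}$, we have $P=\Omega\big(\frac N{\eps n\alpha^4}\ln\frac{\alpha^2m}{\ln N}\big)$.
\item[(iii)] For an answer algorithm with $\eps n\le c\sqrt m/\alpha$, we have $P=\Omega\big(\frac N{\eps n\alpha^4}\big)$.
\end{enumerate}
\end{theorem}

The lower limit on $\eps n$ holds whenever Theorem~\ref{thm:main} applies. If $\beta=1/m$ and $m\ge(\alpha^{-2}\ln N)^2$, parts (i) and (ii) give $P=\Omega((m/\alpha^2+\kappa/\alpha^4)\log m)$. Since $\kappa\ge1$ here, Decoy-MWEM is optimal up to a factor $O(\log N)$. The extra condition in (iii) is necessary up to logarithmic factors: for larger $n$, adding Gaussian noise to the true answers suffices, and this never probes outside the dataset.

We prove (i) and (ii) in this section and (iii) in Appendix~\ref{app:answers}.

\subsection{The hard instances}
Put
\[
\gamma=40\alpha,\qquad s=\lceil\eps n\rceil,\qquad\rho=\frac{2000s}{N-s}=\Theta(1/\kappa).
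\]
For small $c$ we have $\gamma\le1/24$ and $\rho\le1/600$. We work with the sign matrix $A$ given by $A_{ix}=2q_i(x)-1$. We rescale the algorithm's answers in the same way and call the result $a\in\R^m$. For a synthetic data algorithm, $a=A\hat p$.

Split the $n$ positions into $s$ fixed nonempty blocks, each of size at most $\lceil n/s\rceil\le2n/s$. A tuple $D=(y_1,\dots,y_s)$ of distinct domain elements defines the dataset in which block $j$ is filled with $y_j$. We also write $D$ for the set of these elements. By group privacy, the algorithm is $(2,15c/s)$-DP with respect to changing one $y_j$.

\begin{definition}
For $\mu\in[-\gamma,\gamma]^m$, the distribution $\cD_\mu$ is defined as follows. Draw the tuple $D$ uniformly. Put each $x\notin D$ in a set $R$ independently with probability $\rho$, and let $S=D\cup R$. Then draw the entries of $A$ independently, with $A_{ix}\sim\Rad(\mu_i)$ for $x\in S$ and $A_{ix}\sim\Rad(0)$ for $x\notin S$.
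\end{definition}

The histogram satisfies $\|h\|_2^2\le\|h\|_\infty\le2/s$. Hoeffding's inequality therefore gives $\|Ah-\mu\|_\infty\le2\alpha$ except with probability $2me^{-\alpha^2s}\le\beta$. Accuracy gives $\|a-Ah\|_\infty\le2\alpha$ except with probability $\beta$. Hence
\begin{equation}\label{eq:accurate}
\Pr\big[\|a-\mu\|_\infty\le\gamma/10\big]\ge1-2\beta .
\end{equation}
This inequality uses only the distribution of the columns in $D$.

We may assume that no probe is repeated. The \emph{view} $V$ of the algorithm consists of $D$, its random coins and the results of its probes. The view determines the output.

Our first lemma says that a private algorithm cannot favor the columns of $D$ over those of $R$.

\begin{lemma}\label{lem:swap}
Fix $\mu$. For each $x\in\cX$, let $\psi_x\in[0,M]$ be a function of $A$ and of the output. Under $\cD_\mu$,
\[
\E\sum_{x\in D}\psi_x\le0.01\,\E\sum_{x\in R}\psi_x+0.01M .
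\]
In particular, a synthetic data algorithm satisfies $\E\,\hat p(D)\le0.02$.
\end{lemma}
\begin{proof}
Condition on $S$ and $A$. Then $D$ is a uniform tuple of distinct elements of $S$. Suppose first that $|S|-s\ge1000s$. Draw $y'$ uniformly from $R$, and let $D^j$ be $D$ with $y_j$ replaced by $y'$. The pairs $(D^j,y_j)$ and $(D,y')$ have the same distribution. Applying privacy to $D$ and $D^j$ therefore gives
\[
\E\,\psi_{y_j}\le e^2\,\E\,\psi_{y'}+\frac{15cM}s\le\frac{e^2}{1000s}\,\E\sum_{x\in R}\psi_x+\frac{15cM}s .
\]
We sum this over $j$. The remaining event, $|R|<1000s$, has probability at most $e^{-250s}$ by a Chernoff bound, and contributes at most $se^{-250s}M$. For small $c$ we have $15c+se^{-250s}\le0.01$. The last statement is the case $\psi_x=\hat p(x)$.
\end{proof}

The second lemma bounds the rate at which columns of $R$ can be found. For fixed $\mu$ and $x\notin D$, let $\pi_x=\Pr[x\in R\mid V]$. Define the set of \emph{found} columns by
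\[
F=\{x\notin D:\pi_x>6\rho\}.
\]

\begin{lemma}\label{lem:search}
Under $\cD_\mu$, we have $\E|F\cap R|=\E\sum_{x\in F}\pi_x\le4\rho\gamma^2P$.
\end{lemma}
\begin{proof}
Fix $D$ and the coins, and follow the posteriors $\pi_x$ as the probes are made. They all start at $\rho$. The pairs consisting of a column and its membership in $R$ are independent. They stay independent, since conditioning on a sequence of probe results only fixes some entries of $A$. So a probe to $(i,x)$ can change only $\pi_x$, and a probe into $D$ changes nothing.

If $\pi_x=\pi$ before the probe, the result $\sigma$ has law $\Rad(\pi\mu_i)$. The new posterior is $\pi(1+\sigma\mu_i)/(1+\sigma\pi\mu_i)$. Thus the expected change of $\pi_x$ is zero. By \eqref{eq:kl}, the expected change of $-\ln\pi_x$ is
\[
\KL(\Rad(\pi\mu_i)\,\|\,\Rad(\mu_i))\le2\gamma^2 .
\]
Let $\phi(u)=u-1-\ln u\ge0$ and $\Phi=\sum_{x\notin D}\phi(\pi_x/\rho)$. Initially $\Phi=0$, and each probe increases $\Phi$ by at most $2\gamma^2$ in conditional expectation. There are at most $mN$ probes, so summing over them gives $\E\,\Phi\le2\gamma^2P$ at the end. Finally, $\phi(u)\ge u/2$ for $u\ge6$, so $\sum_{x\in F}\pi_x\le2\rho\Phi$.
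\end{proof}

\subsection{The cost of the queries}
Without privacy, an algorithm could output the dataset and make no probes. A private algorithm puts little mass on $D$, so it has to notice when a row is biased there.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\Pr_0$ refer to $\cD_0$, under which $A$ is uniform and independent of $D$. Choose a row $i$ that receives at most $P/m$ probes in expectation under $\Pr_0$. Let $\Pr_1$ refer to the same experiment, except that $A_{ix}\sim\Rad(\gamma)$ for $x\in D$. Then \eqref{eq:accurate} holds under $\Pr_1$ with $\mu=\gamma e_i$. By the chain rule and \eqref{eq:kl}, the relative entropy of the law of $V$ under $\Pr_0$ with respect to its law under $\Pr_1$ is at most $2\gamma^2P/m$.

We construct a set $\cG$ of views with $\Pr_0[\cG]\ge3/4$ and $\Pr_1[\cG]\le4\beta$. For an answer algorithm, \eqref{eq:accurate} shows that $\cG=\{a_i\le\gamma/10\}$ works. For a synthetic data algorithm, let $\cG$ be the set of views for which
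\[
\hat p(D)\le\tfrac18\qquad\text{and}\qquad \Pr\nolimits_0[a_i>\gamma/10\mid V]\le\tfrac14 .
\]
Lemma~\ref{lem:swap}, \eqref{eq:accurate} and Markov's inequality give $\Pr_0[\cG]\ge1-0.16-8\beta\ge3/4$.

Fix a view in $\cG$. We can turn the conditional law of $A$ under $\Pr_0$ into its conditional law under $\Pr_1$ as follows. Independently, with probability $\gamma$, overwrite each unprobed entry $(i,x)$ having $x\in D$ by $+1$. This raises $a_i$ by a nonnegative amount of mean at most $\gamma\hat p(D)\le\gamma/8$. The increase exceeds $\gamma/2$ with probability at most $1/4$. Hence $\Pr_1[a_i\le0.6\gamma\mid V]\ge1/2$ on $\cG$, and \eqref{eq:accurate} gives $\Pr_1[\cG]\le4\beta$.

The data processing inequality for the event $\cG$ now yields
\[
\frac{2\gamma^2P}m\ge\frac34\ln\frac1{4\beta}-\ln2\ge\frac14\ln\frac1\beta,
\]
where the last step uses $\beta\le1/100$.
\end{proof}

\subsection{The cost of the domain}
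For part (ii) we take $\mu=(\gamma,\dots,\gamma)$. Put $\lambda=\ln(\alpha^2m/\ln N)$, so that $\lambda\ge\ln(1/c)$. The next lemma, proved in Appendix~\ref{app:spread}, says that an accurate distribution must be spread over many columns.

\begin{lemma}\label{lem:spread}
Let $k_0=\lambda/(288\gamma^2)$. With probability at least $0.99$ over $A$, every $p\in\Delta(\cX)$ with $\max_i(Ap)_i\le2\gamma$ gives mass less than $1/2$ to every set of at most $k_0$ elements.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Both $\hat p$ and $F$ are determined by the view, so
\[
\E\,\hat p(R\setminus F)=\E\sum_{x\notin D\cup F}\hat p(x)\pi_x\le6\rho\le0.01 .
\]
By Lemma~\ref{lem:swap} and Markov's inequality, $\hat p(D)+\hat p(R\setminus F)\le0.3$ with probability at least $0.9$.

By Hoeffding's inequality, the average of every column $x$ is at most $\gamma\mathbf 1[x\in S]+\gamma/10$, except with probability $Ne^{-8\alpha^2m}\le0.01$. If this event and the event in \eqref{eq:accurate} both hold, then
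\[
0.9\gamma\le\frac1m\sum_{i=1}^m(A\hat p)_i\le\gamma\,\hat p(S)+0.1\gamma,
\]
so $\hat p(S)\ge0.8$.

With probability at least $0.86$, these three events hold together with that of Lemma~\ref{lem:spread}. In that case $\hat p(F\cap R)\ge1/2$ and $\max_i(A\hat p)_i\le2\gamma$, which forces $|F\cap R|>k_0$. Lemma~\ref{lem:search} gives $4\rho\gamma^2P\ge k_0/2$. Thus $P=\Omega(\lambda/(\rho\gamma^4))=\Omega(\kappa\lambda/\alpha^4)$.
\end{proof}

\section{Conclusion \& Discussion}
For large workloads and $\eps n\ll N$, private synthetic data can be generated in time $\widetilde\Theta(m/\alpha^2+N/(\eps n\alpha^4))$, and no faster with black-box access to the queries. The bound is the same under pure and approximate privacy. A factor of $\log N$ separates our upper and lower bounds. The lower bounds also count the probes made during preprocessing, so they leave open how much an index that can actually be constructed saves when one workload is reused for many datasets.

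\begin{thebibliography}{99}\small
\bibitem{BBG18} B.~Balle, G.~Barthe and M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem{BUV14} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DNRRV09} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum and S.~Vadhan. On the complexity of differentially private data release. \emph{STOC}, 2009.
\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
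\bibitem{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem{Fit26} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem{GGP24} T.~Gonz\'alez, C.~Guzm\'an and C.~Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912, 2024.
\bibitem{GK95} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 18(2), 1995.
\bibitem{HLM12} M.~Hardt, K.~Ligett and F.~McSherry. A simple and practical algorithm for differentially private data release. \emph{NeurIPS}, 2012.
\bibitem{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
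\bibitem{HCL26} T.~Haris, S.~Choi and M.~Laksanawisit. Fast-MWEM: private data release in sublinear time. arXiv:2602.03732, 2026.
\bibitem{HRU13} J.~Hsu, A.~Roth and J.~Ullman. Differential privacy for the analyst via private equilibrium computation. \emph{STOC}, 2013.
\bibitem{LT25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem{MT04} S.~Mannor and J.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem{MLE17} S.~Mussmann, D.~Levy and S.~Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. \emph{UAI}, 2017.
\bibitem{RHS07} V.~Rastogi, S.~Hong and D.~Suciu. The boundary between privacy and utility in data publishing. \emph{VLDB}, 2007.
\bibitem{Ull13} J.~Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. \emph{STOC}, 2013.
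\bibitem{UV11} J.~Ullman and S.~Vadhan. PCPs and the hardness of generating private synthetic data. \emph{TCC}, 2011.
\bibitem{Vos91} M.~Vose. A linear algorithm for generating random numbers with a given distribution. \emph{IEEE Transactions on Software Engineering}, 17(9), 1991.
\bibitem{Zou26} Z.~Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
Condition on $S$. The entries of $A$ are then independent signs with nonnegative means. Let $A_i$ denote row $i$. Call $w\in\Delta(\cX)$ \emph{concentrated} if $w(G)\ge1/4$ for some set $G$ of at most $k_0$ elements. We first treat one such $w$ and one row.

\begin{claim}\label{claim:anti}
If $w$ is concentrated, then $\Pr[\ip{A_i}w>3\gamma]\ge\zeta$, where $\zeta=e^{-\lambda/2}/144$.
\end{claim}
\begin{proof}
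Since $w\ge0$, lowering the means of the entries can only lower this probability. It suffices to consider the event $E=\{\ip\sigma w>3\gamma\}$ for a uniform sign vector $\sigma$. Put $\theta=12\gamma\le1/2$. Let $\Pr_\theta$ be the product law under which $\sigma_x$ has mean $\theta$ for $x\in G$ and mean zero otherwise.

Under $\Pr_\theta$, the variable $Y=\ip\sigma w-\theta w(G)$ is a sum of independent centered terms. A sign of mean $\theta$ has variance $1-\theta^2$ and fourth central moment $(1-\theta^2)(1+3\theta^2)\le3(1-\theta^2)^2$. Expanding the fourth power therefore gives $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality gives $(\E|Y|)^2\ge(\E Y^2)^3/\E Y^4\ge\E Y^2/3$. Since $Y$ is centered, Cauchy--Schwarz gives
\[
\tfrac14(\E|Y|)^2=(\E\max\{Y,0\})^2\le\Pr\nolimits_\theta[Y>0]\cdot\E Y^2 .
\]
Thus $\Pr_\theta[Y>0]\ge1/12$. As $\theta w(G)\ge3\gamma$, we get $\Pr_\theta[E]\ge1/12$.

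Under the uniform law, the density of $\Pr_\theta$ has second moment $(1+\theta^2)^{|G|}\le e^{\theta^2k_0}=e^{\lambda/2}$. By Cauchy--Schwarz again, $\Pr_\theta[E]^2\le e^{\lambda/2}\Pr[E]$, which proves the claim.
\end{proof}

Let $J=\lceil2\lambda/\gamma^2\rceil\le\lambda/\alpha^2$. The number of normalized histograms of $J$ domain elements is at most $N^J\le\exp(\lambda me^{-\lambda})$. Fix one that is concentrated. By Claim~\ref{claim:anti} and a Chernoff bound, it has inner product above $3\gamma$ with at least $\zeta m/2$ rows, except with probability $e^{-\zeta m/8}$. So all concentrated histograms of $J$ elements have this property, except with probability
\[
\exp\Big(-me^{-\lambda}\Big(\frac{e^{\lambda/2}}{1152}-\lambda\Big)\Big)\le0.01 .
\]
Here we used that $me^{-\lambda}=\alpha^{-2}\ln N\ge1$, and that $\lambda$ is large when $c$ is small.

Fix a matrix $A$ for which they all do. Suppose that $\max_i(Ap)_i\le2\gamma$ and $p(G)\ge1/2$, where $|G|\le k_0$. Let $w$ be the histogram of $J$ independent draws from $p$. By Hoeffding's inequality,
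\[
\Pr[w(G)<1/4]\le e^{-J/8}<\tfrac12,
\qquad
\Pr[\ip{A_i}w>3\gamma]\le e^{-J\gamma^2/2}\le e^{-\lambda}\quad\text{for each }i.
\]
By Markov's inequality, with probability at least $1/2$ no more than $2me^{-\lambda}$ rows have $\ip{A_i}w>3\gamma$. Hence some concentrated $w$ has no more than $2me^{-\lambda}$ such rows. For large $\lambda$ this is less than $\zeta m/2$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lower}(iii)}\label{app:answers}
Draw $\mu_1,\dots,\mu_m$ independently from the density $\nu(u)=\frac3{4\gamma^3}(\gamma^2-u^2)$ on $[-\gamma,\gamma]$, and then draw the instance from $\cD_\mu$. Clip each answer $a_i$ to $[-\gamma,\gamma]$. This preserves both privacy and \eqref{eq:accurate}.

The hypotheses give $\alpha^{-2}\le s\le2c\sqrt m/\alpha$. It follows that $s^2\le4c^2ms$, that is, $s\le4c^2m$. Since $\E|R|=2000s$, for small $c$ we have
\begin{equation}\label{eq:small}
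\E|R|\le m,\qquad 2\gamma\sqrt m\;\E|R|\le m/4,\qquad \gamma^2m\ge1 .
\end{equation}
Define
\[
\xi_{ix}=\frac{A_{ix}}{1+\mu_iA_{ix}},\qquad Z_x=\sum_{i=1}^ma_i\,\xi_{ix}.
\]
We have $|\xi_{ix}|\le2$. Given $\mu$, $D$ and $R$, the variables $\xi_{ix}$ with $x\in S$ are independent and centered.

The proof has two steps. Accuracy and privacy force the answers to be correlated with the columns of $R$. Such correlation then requires many probes into $R$.

\begin{claim}\label{claim:correlation}
$\E\sum_{x\in R}|Z_x|\ge3m/4$.
\end{claim}
\begin{proof}
Let $G_i(\mu)=\E[a_i\mid\mu]$. By \eqref{eq:accurate}, $|G_i(\mu)-\mu_i|\le\gamma/10+4\beta\gamma\le0.14\gamma$. The probability of $(D,R,A)$ depends on $\mu_i$ only through the factor $\prod_{x\in S}(1+\mu_iA_{ix})$. Differentiating the finite sum that defines $G_i$ gives
\[
\frac{\partial G_i}{\partial\mu_i}=\E\Big[a_i\sum_{x\in S}\xi_{ix}\ \Big|\ \mu\Big].
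\]
Fix the other coordinates of $\mu$ and integrate by parts. Since $\nu$ vanishes at $\pm\gamma$,
\[
\int_{-\gamma}^\gamma\frac{\partial G_i}{\partial\mu_i}\,\nu(\mu_i)\,d\mu_i
=\int_{-\gamma}^\gamma\frac{3\mu_i}{2\gamma^3}\,G_i(\mu)\,d\mu_i
\ge1-0.14\gamma\cdot\frac3{2\gamma}=0.79 .
\]
Summing over $i$ gives $\E\sum_{x\in S}Z_x\ge0.79m$. For each $\mu$ we apply Lemma~\ref{lem:swap} with $\psi_x=|Z_x|\le2\gamma m\le m$. After averaging over $\mu$, we obtain
\[
0.79m\le1.01\,\E\sum_{x\in R}|Z_x|+0.01m.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:probes}
Let $U$ be the number of probes into columns of $R$. Then $\E\sum_{x\in R}|Z_x|\le m/2+16\gamma^2\,\E U$.
\end{claim}
\begin{proof}
Write $Z_x=Z'_x+Z''_x$, where $Z'_x$ sums over the probed entries of column $x$ and $Z''_x$ over the others. Condition on $\mu$, $R$ and the view. The answers are then fixed, and the unprobed $\xi_{ix}$ with $x\in R$ are still independent and centered. So the conditional expectation of $|Z''_x|$ is at most $2\gamma\sqrt m$. By \eqref{eq:small}, $\E\sum_{x\in R}|Z''_x|\le m/4$.

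For the probed entries, condition only on $\mu$, $D$ and $R$. For $u\in\{-1,1\}^m$ and $v\in\{-1,1\}^R$, let $Y_{u,v}$ be the sum of $u_iv_x\xi_{ix}$ over the probed entries with $x\in R$. Since $\|a\|_\infty\le\gamma$,
\[
\sum_{x\in R}|Z'_x|\le\gamma\max_{u,v}Y_{u,v}.
\]
Each probe into $R$ adds to $Y_{u,v}$ a conditionally centered term in $[-2,2]$. Applying Hoeffding's lemma one probe at a time gives $\E\exp(\omega Y_{u,v}-2\omega^2U)\le1$ for every $\omega>0$. We sum over the $2^{m+|R|}$ pairs $(u,v)$, apply Jensen's inequality and remove the conditioning. By \eqref{eq:small}, this gives
\[
\omega\,\E\max_{u,v}Y_{u,v}-2\omega^2\,\E U\le(m+\E|R|)\ln2\le2m .
\]
Taking $\omega=8\gamma$ yields $\E\sum_{x\in R}|Z'_x|\le m/4+16\gamma^2\,\E U$.
\end{proof}

Claims~\ref{claim:correlation} and~\ref{claim:probes} show that $\E U\ge m/(64\gamma^2)$. For an upper bound on $\E U$, fix $\mu$ and let $t_x\le m$ be the number of probes into column $x$. This number is determined by the view. Lemma~\ref{lem:search} and \eqref{eq:small} therefore give
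\[
\E[U\mid\mu]=\E\Big[\sum_{x\notin D}t_x\pi_x\ \Big|\ \mu\Big]\le6\rho P+m\cdot4\rho\gamma^2P\le10\rho\gamma^2mP .
\]
Combining the two bounds, $P\ge1/(640\rho\gamma^4)=\Omega(N/(\eps n\alpha^4))$. \qed

\end{document}
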